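# Limits of Row–Column Optimism for Non-Parametric Active Peak Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active detection of the peak of a strictly unimodal $n\times n$ matrix is examined for the sampler in which one UCB learner selects rows and another selects columns, each from its own Gaussian readings. A reduction of this kind underlies the $O(\log^2 m/m)$ error rate of Narayanamurthy and Mitra for $m$ samples. It is shown that, with the usual logarithmic bonus, the expected average squared error of this sampler is at least $1/\operatorname{polylog} m$ on every such matrix with $n\ge4$. For regular, slowly growing exploration schedules $f$, the limit of the approach is a compositional root of the logarithm of order $\Theta(n)$. If the $4n$-th iterate of $f$ is at least the logarithm, the error is $\Theta(f(m)/m)$ whenever the entries are distinct. If $n\ge7$ and the $\lfloor (n-3)/4\rfloor$-th iterate is at most the logarithm, there is a rank-one matrix on which the error does not decay at any polynomial rate.

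## 1 Introduction

In non-parametric source localization, one seeks the peak of an energy field that is only known to be unimodal. Narayanamurthy and Mitra [1] propose an active method, UBAD, that combines Latin-square initialization with optimistic sampling. They obtain an error rate of $O(\log^2m/m)$ by treating the choice of row and the choice of column as two independent bandit problems and multiplying two logarithmic regret bounds. The reduction is attractive because the peak's row is best in every column, and its column is best in every row. Neither learner appears to depend on the other. Herein, we determine how far this reduction can be taken.

Coordinated algorithms attain logarithmic regret on such matrices. Examples are UCB on all $n^2$ cells [2], and methods for rank-one bandits [3, 4] and factored bandits [5]. Running one standard learner per coordinate goes back to the Sparring heuristic [6]. It is set aside in [5] because the rewards of each learner are not i.i.d. Identical deterministic learners are known to fail by synchronizing [7, 8], a symmetry that independent noise breaks.

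Our lower bounds use two earlier ideas. Rare bad readings can govern the regret of a bandit algorithm [9]. Also, a logarithmic bonus needs exponential time to revisit a heavily sampled arm, and in tree search such delays compound [10]. In a tree, however, the best arm of one learner depends on the progress of the others. Here both learners have an arm that is best whatever the other does. To our knowledge, no super-logarithmic regret bound was known in this case under independent noise.

Our contributions, for the sampler and schedules of Section 2, are:

1. We show that no schedule gives error $\operatorname{polylog}(m)/m$ on any strictly unimodal matrix with $n\ge4$. This includes the Gaussian and Laplacian fields of [1].
2. We construct rank-one matrices on which the two learners pass through $\Omega(n)$ nested delays.
3. We show that $O(n)$ nested delays are the worst case when the entries are distinct. This locates the threshold for a successful schedule, up to a constant factor in the order of the root.

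### 1.1 Notation

We write $f^{\circ k}$ for the $k$-fold composition of $f$. The letters $c,C$ denote positive constants that may change between uses. They depend only on the matrix, the noise level and the schedule, as do the constants in $O(\cdot)$ and $\asymp$.

## 2 Problem Setting, Algorithm, and Main Results

### 2.1 Problem Setting

We use the strict form of the unimodality in [1].

**Definition 2.1 (Strict Unimodality).** A matrix $H\in\mathbb R^{n\times n}$, $n\ge2$, is strictly unimodal with peak $(i^*,j^*)$ if every column strictly increases up to row $i^*$ and strictly decreases afterwards, and every row does the same about column $j^*$.

The *value* of a cell is its entry of $H$. In round $t$ a cell $(I_t,J_t)$ is sampled, and cells may be revisited. We study the quantity bounded in the appendix of [1],
$$\mathcal E(m):=\mathbb E\Big[\frac1m\sum_{t=1}^m\|(I_t,J_t)-(i^*,j^*)\|_2^2\Big].$$

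### 2.2 Row–Column UCB Algorithm

The $n$ rows and $n$ columns are called *arms*. In each round, each learner receives its own reading of the sampled cell. A reading is the value of the cell plus independent $\mathcal N(0,\sigma^2)$ noise, $\sigma>0$. For an arm $a$, let $N_a$, $S_a$ and $M_a=S_a/N_a$ be the number, sum and mean of its readings.

**Initial Sampling:** Rounds $t=1,\dots,n$ sample $(t,\pi(t))$ for an arbitrary permutation $\pi$. This is the Latin-square stage.

**Active Sampling:** In round $t+1$, each learner pulls its arm of largest index
$$B_a(t):=M_a(t)+\sqrt{f(t)/N_a(t)},$$
with a fixed rule for ties.

**Schedules:** Throughout, $f:[1,\infty)\to[1,\infty)$ is increasing and differentiable, and for large $t$,
$$f(t)\ge c\log t,\qquad \frac{c}{\log t}\le\frac{tf'(t)}{f(t)}=o(1).\tag{1}$$
This covers the standard choice $C\log t$, all higher powers of $\log t$, and $\exp\sqrt{\log t}$.

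Separate readings grant the learners independent noise, in keeping with the reduction in [1]. With one shared reading, the synchronization of [7, 8] defeats the sampler at once. Row $t$ and column $\pi(t)$ then have identical histories, so almost surely only the $n$ initial cells are ever sampled.

### 2.3 Main Results and Proof Sketch

**Theorem 2.2 (Every Field).** Let $H$ be strictly unimodal with $n\ge4$, and let $f$ satisfy (1). For all large $m$,
$$\mathcal E(m)\ge\exp\big(-Cf(f(m))\big).$$

**Theorem 2.3 (A Rank-One Example).** Let $k\ge1$ and $n\ge4k+3$. There is a positive, rank-one, strictly unimodal $n\times n$ matrix with distinct entries that has the following property. If $f$ satisfies (1) and $f^{\circ k}(t)\le\log t$ for all large $t$, then for every $\delta>0$, $\mathcal E(m)\ge m^{-\delta}$ for infinitely many $m$.

**Theorem 2.4 (Achievability).** Let $H$ be strictly unimodal with distinct entries. If $f$ satisfies (1) and $f^{\circ4n}(t)\ge\log t$ for all large $t$, then $\mathcal E(m)\asymp f(m)/m$.

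**Proof Sketch:** Suppose the first reading of column $j^*$ is so poor that the sampler stays at a cell $(i^*,j)$ until time $T$. This has probability $e^{-O(f(T))}$. Row $i^*$ now has about $T$ mediocre readings. If both learners explore in the same round, they can land on a better cell $(i,j^*)$ and remain there. Row $i^*$ is then ignored until $f(t)$ is of order $T$. Taking $T\approx f(m)$ gives Theorem 2.2. The main technical step is that a simultaneous switch costs only a factor polynomial in $T$, although the learners' noises are independent.

For Theorem 2.3, we design a sequence of improving cells in which every better arm has always been used too recently to be tried again. For Theorem 2.4, we show that with high probability the sampler passes through cells of increasing value. A long delay can begin only at the start, or on entering or leaving a cell of row $i^*$. Complete proofs are in the Appendix.

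**Corollary 2.5 (Special Cases).** Let $H$ be strictly unimodal with $n\ge4$.

1. For $f(t)=C\log t$, we have $\mathcal E(m)\ge(\log m)^{-C'}$ for all large $m$.
2. For $f(t)=\exp((\log\log t)^r)$ with any $r\ge1$, we have $\mathcal E(m)\ge m^{-o(1)}$.
3. For $f(t)=\exp\sqrt{\log t}$ and distinct entries, we have $\mathcal E(m)\asymp f(m)/m$.
4. No schedule satisfying (1) gives $\mathcal E(m)=O(\operatorname{polylog}(m)/m)$.

**Discussion:** Suppose each iterate of $f$ is eventually above or eventually below the logarithm. Then there is no middle ground. Either the error is $m^{-1+o(1)}$ on all strictly unimodal matrices with distinct entries, or it has no polynomial decay on some rank-one matrix. UCB on all cells has error $O(\log m/m)$, so the loss is caused by splitting the problem in two.

The lower bounds are asymptotic and come from rare events, so they do not conflict with the low-sample experiments in [1]. They concern the two-bandit sampler above. We do not analyze the matrix completion step of UBAD or variance-adaptive bonuses.

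## 3 Conclusions and Future Work

We showed that a uniformly best row and column do not allow two UCB guarantees to be combined. On $n\times n$ matrices with distinct entries, the exploration required in the worst case is a compositional root of the logarithm whose order lies between about $n/4$ and $4n$. It remains to (i) find the exact order; (ii) extend Theorem 2.4 to matrices with equal entries; and (iii) treat variance-adaptive and randomized indices.

## Appendix A: Proof Details

All times below are assumed large. Condition (1) gives $f(Ct)\sim f(t)$, $f(t)=t^{o(1)}$ and $c/t\le f'(t)\le f(t)/t$. It also gives, for each $C$, a $C'$ with $f(t^{C'})\ge Cf(t)$.

We give each arm its own i.i.d. noise sequence, whose unobserved terms are independent of the history $\mathcal F_t$. Let $\Delta$ be the smallest positive difference between entries of $H$.

### A.1 Preliminaries

Fix a cell $(i,j)$ of value $\mu$. Its two arms are the *leaders*, and all other arms are *challengers*. A time $t$ is *calm* if round $t+1$ samples $(i,j)$. The *release level* of a challenger is $\Lambda_a:=N_a(\mu-M_a)_+^2$. If $M_a\le\mu$, then
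$$B_a(t)-\mu=\big(\sqrt{f(t)}-\sqrt{\Lambda_a}\big)\big/\sqrt{N_a}.\tag{2}$$

We use three facts. In the first two, the leaders' indices are assumed to be $\mu+O(t^{-1/5})$.

**(F1)** Let $N_a\le C\max\{\Lambda_a,f(t)\}$. The index of $a$ is below that of its leader if $\Lambda_a\ge f(t)+\frac12$, and above it if $\Lambda_a\le f(t)-\frac12$. Indeed, (2) gives $|B_a-\mu|\ge c/f(t)\gg t^{-1/5}$, and the case $M_a>\mu$ is immediate.

**(F2)** If a challenger with $N_a\le Cf(t)$ is pulled in round $t+1$ and reads $y$, then afterwards
$$\sqrt{\Lambda_a}\le\sqrt{f(t)}+(1+|\mu-y|)/\sqrt{N_a}.$$
Indeed, being pulled requires $\mu N_a-S_a\le\sqrt{f(t)N_a}+1$.

**(F3)** Suppose $B_a(t)\ge\nu$, and the next $k$ rounds pull $a$ with readings that sum to at least $(\nu+\eta)k$. Then $B_a(t+k)\ge\nu+\eta k/(N_a(t)+k)$, because $\sqrt{fN_a}$ does not decrease.

Call a time $s$ *$A$-settled* at $(i,j)$ if each leader $\ell$ and each challenger $a$ satisfy
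$$N_\ell\ge\max\{s^{3/4}/2,\ A/\epsilon_0\},\qquad|S_\ell-\mu N_\ell|\le A+N_\ell^{2/3},$$
$$A_a:=\big(S_a-(\mu-\Delta/2)N_a\big)_+\le A.$$
The small constant $\epsilon_0$ is fixed in the next proof.

**Lemma A.1 (Holding).** Let $s$ be $A$-settled. Suppose that for all $t\in[s,t_1]$:

- (a) at most $f(t)$ rounds in $(s,t]$ sample a cell other than $(i,j)$ of value at least $\mu$;
- (b) for each arm, the noise of its $k$ pulls in $(s,t]$ sums to at most $k^{2/3}+f(t)$ in absolute value.

Then for all $t\in[s,t_1]$:

1. every challenger pulled in $(s,t]$ has $N_a(t)\le C(A_a+f(t))$;
2. each leader's mean and index are within $CA/N_\ell(t)+t^{-1/5}\le\Delta/4$ of $\mu$.

*Proof.* We use induction on $t$; the case $t=s$ follows from the definition. If $a$ is pulled in round $t$, its index at time $t-1$ is at least its leader's mean, and hence at least $\mu-\Delta/4$. By (a) and (b), at that time
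$$S_a\le(\mu-\Delta/2)N_a+A_a+Cf(t)+N_a^{2/3}.$$
Thus $\Delta N_a/4\le A_a+Cf(t)+N_a^{2/3}+\sqrt{f(t)N_a}$, which gives Item 1.

Consequently, at most $C(A+f(t))$ rounds in $(s,t]$ miss $(i,j)$. For small $\epsilon_0$,
$$N_\ell(t)\ge\tfrac12(N_\ell(s)+t-s)\ge t^{3/4}/4,\qquad |S_\ell-\mu N_\ell|\le C(A+f(t))+2N_\ell^{2/3}.$$
Item 2 follows, after decreasing $\epsilon_0$ if necessary. ∎

### A.2 Lower Bounds

**Lemma A.2 (Initialization).** Fix a cell, a large $x$, and numbers $\lambda_a\ge x$ for its challengers. Let $\kappa^2=\max_a\lambda_a$. With probability at least $e^{-C\kappa^2}$, the time $\lceil x\rceil$ is $0$-settled at this cell, $\Lambda_a\in[\lambda_a,2\lambda_a]$ for all challengers, and all means are $O(\kappa)$.

*Proof.* Require the initial reading of each challenger to lie in $[\mu-\sqrt{\lambda_a}-1,\ \mu-\sqrt{\lambda_a}]$. Require the first $k$ noise terms of each leader to sum to at most $Ck^{3/5}$ in absolute value, for all $k$. This event has the stated probability. Since $f(\lceil x\rceil)=o(x)$, no challenger is pulled again by time $\lceil x\rceil$, and the claims follow. ∎

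**Lemma A.3 (Simultaneous Switch).** Let $s$ be $0$-settled at $(i,j)$, with all $|M_a|\le\kappa$ for some $\kappa\ge1$. Let $P'$ be a cell of value $\mu'>\mu$ whose arms $p,q$ are both challengers. Put $\lambda=\Lambda_p$, and assume that:

- $f(s)\le\lambda/2$ and $\Lambda_q\le\lambda/2$;
- every cell other than $(i,j)$ of value at least $\mu$ has a challenger arm with $\Lambda_a\ge\lambda$.

Then there are a stopping time $T$ and an event $E$, determined by time $s'=T+\lceil T^{3/4}\rceil$, such that
$$\mathbb E[T^C\mathbf 1_E\mid\mathcal F_s]\ge e^{-C\kappa^2}.$$
On $E$, we have $\lambda\le f(T)\le\lambda+C$, all rounds in $(T,s']$ sample $P'$, and $s'$ is $0$-settled at $P'$ with all means $O(\kappa)$. The new release levels, taken with respect to $\mu'$, satisfy
$$\Lambda_i',\Lambda_j'\asymp T,\qquad\Lambda'_a\asymp\max\{\Lambda_a(s),\lambda\}\quad(a\notin\{i,j,p,q\}).$$

*Proof.* **Step 1: waiting.** Let $K=C'\sqrt{\log\lambda}$ with $C'$ large, and let $t_0$ be the first calm time with $f(t_0)\ge\lambda-K$. For each arm and each $k$, require its $k$-th noise term after $s$ to be at most $C\sqrt{\log(k+1)}$, and the sum of the first $k$ to be at most $Ck^{3/5}$, in absolute value. We impose this only on terms observed by $t_0$. It has probability at least $1/2$.

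Apply Lemma A.1 and (F1) inductively. While $f(t)\le\lambda-1$, no arm with $\Lambda_a(s)\ge\lambda$ is pulled, so hypothesis (a) persists. Only $O(\lambda)$ rounds miss $(i,j)$, so $f(t_0)=\lambda-K+o(1)$. Slow growth of $f$ gives $s=o(t_0)$, and hence $N_\ell(t_0)\ge t_0/2$.

At $t_0$ all means are $O(\kappa)$. Every challenger has $M_a\le\mu-c$: for one pulled since $s$, this follows from $N_a\le C\lambda$ and calmness. The noise bounds also give
$$\sqrt{\Lambda_a(t_0)}\le\sqrt{\Lambda_a(s)}+C\sqrt{N_a(t_0)}.\tag{3}$$

We claim that $\Lambda_q(t_0)\le\lambda$. Otherwise $q$ has been pulled, and (3) gives $N_q\ge c\lambda$. Applying (F2) to its last pull gives $\Lambda_q\le f(t_0)+C\sqrt{\log\lambda}<\lambda$, a contradiction.

**Step 2: aligning the learners.** Choose $\lambda^*\in[\lambda+2,\lambda+8n+2]$ at distance at least $2$ from every $\Lambda_a(t_0)$. Let $T$ be the first integer with $f(T)\ge\lambda^*$. It is known at time $t_0$. Since $f'\ge c/t$, we have $\log(T/t_0)\le CK$, so $t_0\ge T^{4/5}$.

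Call a challenger *due* if $\Lambda_a(t_0)<\lambda^*$. Both $p$ and $q$ are due. Every due arm has $N_a\le C\lambda$ and, by (F1), $\Lambda_a=\lambda+O(K)$.

Put $b=n(\max H-\min H)+\sigma+2$. For a learner with leader $\ell$ and $d$ due arms, set
$$w=T-t_0-d,\qquad N(t)=N_\ell(t_0)+t-t_0-d,\qquad X=S_\ell(t_0)-\mu N_\ell(t_0),$$
$$\beta_\ell(t)=\mu+\frac{X-b}{N(t)}+\sqrt{\frac{f(t)}{N(t)}}.$$
Lemma A.1 gives $|X|\le t_0^{4/5}$. Hence $\beta_\ell(t)=\mu+O(t^{-1/5})$ and $\beta_\ell'(t)=O(t^{-6/5})$ on $[t_0,T]$. We impose three requirements on each learner.

1. The partial sums $\xi_1,\dots,\xi_w$ of its leader's next noise terms satisfy $\xi_k\ge-\sigma$ for $k<w$, $\xi_w\le-2b$, and $\max_k|\xi_k|\le T^{3/5}$.
2. The next reading of each due arm other than $p,q$ puts its release level in $[\lambda^*+2,\lambda^*+3]$.
3. The next reading of its arm $a\in\{p,q\}$ is such that, without further pulls, $B_a(T)\in[\beta_\ell(T),\ \beta_\ell(T)+1/T]$. By (2), the new release level is then $\lambda^*+o(1)$.

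We first bound their probability. By Sparre Andersen's theorem [11], a walk with symmetric continuous steps first becomes negative at step $r$ with probability $\binom{2r}{r}4^{-r}/(2r-1)\ge cr^{-3/2}$. Take $r=w-1$. For Gaussian steps, the undershoot is at most $\sigma$ with conditional probability at least $1/2$. The last step is below $-2b$ with constant probability. The bound $T^{3/5}$ fails with superpolynomially small probability. So Requirement 1 has probability at least $cT^{-3/2}$.

Now condition on the leaders' noise. Requirements 2 and 3 each confine a reading $y$ to an interval of length at least $1/T$. If the arm has count $N$ and its release level moves from $\Lambda$ to $\tilde\Lambda$, then
$$\mu-y=\sqrt{\tilde\Lambda(N+1)}-\sqrt{\Lambda N}=O\big(K+\sqrt{\Lambda/N}\big)=O(K+\kappa).$$
Each of these fewer than $2n$ requirements therefore has conditional probability at least $T^{-C}e^{-C\kappa^2}$.

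We next follow the sampler under the requirements. As long as each challenger has been pulled at most once since $t_0$, the leaders' indices are $\mu+O(t^{-1/5})$, so (F1) applies. While $f(t)\le\lambda^*-1$, only a due arm that has not yet been pulled can beat its leader. Once $f(t)\ge\lambda^*-3/2$, all such arms do. Thus every due arm is pulled exactly once before $f$ reaches $\lambda^*-1$. From then through time $T$, only $p$ and $q$ can beat their leaders.

On this last stretch, until $p$ or $q$ is pulled again, we have $N_\ell(t)=N(t)$. Moreover, $S_\ell-\mu N_\ell$ differs from $X+\xi_{w-(T-t)}$ by at most $n(\max H-\min H)$. By the choice of $b$,
$$B_\ell(t)\ge\beta_\ell(t)+2/T\quad(t<T),\qquad B_\ell(T)<\beta_\ell(T).$$
For $a\in\{p,q\}$, the derivative of $B_a(t)$ is at least $c/(t\lambda)\gg t^{-6/5}$. So $B_a-\beta_\ell$ is increasing, and $B_a(t)\le\beta_\ell(t)+1/T$ for $t\le T$. Neither arm overtakes its leader before time $T$, and both do at time $T$. Round $T+1$ therefore samples $P'$.

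**Step 3: staying.** Let $k_0=\lceil T^{3/4}\rceil$. With constant probability, the next $k$ noise terms of each of $p,q$ sum to at least $-\Delta k/4$ for all $k\le k_0$, and the total is at most $k_0^{3/5}$ in absolute value. Both indices start at $\mu+o(1)$. By (F3), they gain at least $ckT^{-3/4}$ in $k$ rounds. Every other index gains at most $kT^{-1+o(1)}$. Hence $P'$ is sampled in all $k_0$ rounds.

At $s'$, the new leaders have $|S_a-\mu'N_a|\le C\lambda+k_0^{3/5}\le N_a^{2/3}$. All other means are at most $\mu+o(1)$. So $s'$ is $0$-settled, and the means are still $O(\kappa)$.

The old leaders have counts of order $T$ and means $\mu+o(1)$, which gives $\Lambda'_i,\Lambda'_j\asymp T$. Any remaining arm has $\Lambda_a(T)\ge\lambda$. Either it has not been pulled since $s$, or both $\Lambda_a(s)$ and $\Lambda_a(T)$ are $O(\lambda)$, by (3) and Requirement 2. Since $M_a\le\mu-c$, replacing $\mu$ by $\mu'$ changes its release level by a bounded factor. ∎

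**Lemma A.4 (Lock-In).** Suppose the switch of Lemma A.3 leads from row $i^*$ to a cell $(i,j^*)$ of largest value outside that row. If another row $i'$ attains the same value, suppose that $\Lambda'_{i'}=O(\lambda)$. Then, with conditional probability at least $1/2$, row $i^*$ is not pulled in any round $t>T$ with $f(t)\le cT$.

*Proof.* With probability at least $1/2$, hypothesis (b) of Lemma A.1 holds for all $t\ge s'$. Hypothesis (a) holds until row $i^*$ is pulled. Until then, the largest row index is at least $\mu'-\Delta/4$. The index of row $i^*$ is at most $\mu+o(1)+\sqrt{Cf(t)/T}\le\mu'-\Delta/2$, so it is not pulled.

If a tied row $i'$ exists, merge it with row $i$ by adding their counts and sums. The merged state is $O(\lambda)$-settled. The proof of Lemma A.1 needs only that the largest row index is at least the leader's mean, and this remains true for the merged mean. ∎

**Proof of Theorem 2.2.** Since $n\ge4$, the non-peak entries of row $i^*$ are not all equal. After transposing if necessary, there are $i\ne i^*$ and $j\ne j^*$ with $H_{i^*j}<H_{ij^*}$. Choose $i$ to maximize $H_{ij^*}$ over $i\ne i^*$.

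Put $z=2f(f(m))$. Apply Lemma A.2 at $(i^*,j)$ with $x=\sqrt z$. Take $\lambda_a=x$ for the challenger rows, $\lambda_{j^*}=z$, and $\lambda_a=2z$ for the other challenger columns. Lemma A.3 then applies with $p=j^*$, $q=i$ and $\kappa^2=O(z)$.

We obtain $z\le f(T)\le3z$. The first inequality gives $T/f(m)\to\infty$. The second gives $T\le e^{C_1z}$ for a constant $C_1$. By Lemma A.4, with probability at least $e^{-Cz}$, no round in $(T,m]$ samples the peak.

If $e^{C_1z}\le m/2$, this proves the theorem. Otherwise, the initial rounds alone give $\mathcal E(m)\ge1/m\ge e^{-C_1z}/2$. ∎

**Proof of Theorem 2.3.** **The matrix.** Assign losses to labels $D_0,D_1,\dots$ and $U_1,U_2,\dots$ by
$$g(D_d)=2d,\qquad g(U_1)=1,\qquad g(U_l)=2l-3+1/l\quad(l\ge2).$$
In order of increasing loss, the labels are $D_0,U_1,U_2,D_1,U_3,D_2,U_4,\dots$

Take rows $D_0,\dots,D_{2k+1},U_1,\dots,U_{2k+1}$ and columns $D_0,\dots,D_{2k},U_1,\dots,U_{2k+2}$. Pad each side to size $n$ with arms of larger loss, and sort each side by loss. Let $H_{ab}=e^{-g(a)-g(b)}$. Finally, perturb the row and column losses slightly, so that the entries become distinct and all strict inequalities persist.

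For $1\le l\le h\le2k+2$, let $[h,l]$ be the cell with arms $D_{h-l}$ and $U_l$. The $D$-arm is the row when $h$ is even and the column when $h$ is odd. List these cells by decreasing $h$, and then by increasing $l$. The loss of $[h,l]$ is $2h-1$ for $l=1$ and $2h-3+1/l$ otherwise. So the values strictly increase along the list. The cells with $h\ge2k+1$ contain each labelled arm exactly once.

**A property of the list.** Let $P'=[h,l]$ with $h\le2k$, and let $P$ be the cell before it. The $D$-arm $p$ of $P'$ last appeared in $[h+2,l+2]$. Its $U$-arm $q$ last appeared earlier, in $[h+2,l]$.

Call an arm *better* if its loss is below that of the arm of $P$ on the same side. We claim that every better arm other than $p$ has appeared after $[h+2,l+2]$.

On the side of $p$, the arm of $P$ is $D_{h-l+1}$, or $U_{h+1}$ if $l=1$. The better arms are among $D_0,\dots,D_{h-l}$ and $U_1,\dots,U_h$. Here $D_d$ appeared in $[h+2,h+2-d]$, and the $U$-arms appeared in the cells $[h+1,\cdot]$.

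On the other side, the arm of $P$ is $U_{l-1}$, or $D_0$ if $l=1$. The better arms are among $D_0,\dots,D_h$, which appeared in $[h+1,\cdot]$, and $U_1,\dots,U_{l-2}$, which appeared in $[h,\cdot]$. This proves the claim.

**Following the list.** Let $x\to\infty$. We attach a *scale* to each cell. The $r$-th cell of the list has scale $x^r$ for $r\le4k+2$. Apply Lemma A.2 at the next cell, $[2k+1,2k+1]$, with $\lambda_a$ equal to the scale of the cell containing $a$. Padding arms get $\lambda_a=x$. From here on, the scale of a cell is the time $T$ at which Lemma A.3 leaves it.

Let $\tau_a$ be the scale of the last cell that contained $a$, with $\tau_a=x$ for padding arms. Suppose that $s$ is $0$-settled at $P$, whose successor is $[h,l]$. We maintain the following invariants.

- The ratios of consecutive scales defined so far tend to infinity.
- There is a $\lambda_0$, of the order of the scale of a cell before $[h+2,l+2]$, such that $f(s)\le C\lambda_0$ and $\Lambda_a\asymp\max\{\tau_a,\lambda_0\}$ for all challengers.

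Initially they hold with $\lambda_0=x$. Given the invariants, $\lambda=\Lambda_p$ has the order of the scale of $[h+2,l+2]$. Hence $f(s)$ and $\Lambda_q$ are $o(\lambda)$. By the claim, every better arm has $\Lambda_a\ge\lambda$. Every cell of higher value than $P$ contains a better arm, so Lemma A.3 applies.

Its conclusions restore the second invariant with $\lambda_0=\lambda$. They also restore the first: $f(T)\gg f(s)$ gives $T\gg s$, and $f(T)\ge x$ makes $T$ exceed every fixed power of $x$.

**Conclusion.** The last switch leads from $[2,2]$, which lies in the peak's row, to $[1,1]$, the best cell outside that row. Let $T$ be its time, and let $E$ be the event that all steps succeed. There are boundedly many steps, and $\kappa^2\le x^C$ in each. Thus $\mathbb E[T^C\mathbf 1_E]\ge e^{-x^C}$. Since $\sum_t t^{-2}<2$, some integer $t$ satisfies
$$\Pr(E,\ T=t)\ge\tfrac12t^{-C-2}e^{-x^C}.$$

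Applying $f$ to the scale of a cell $[h,\cdot]$ with $h\le2k$ gives, up to constants, the scale of a cell $[h',\cdot]$ with $h'\le h+2$. Starting from $[2,2]$, this can be done $k$ times. Hence $f^{\circ k}(t)\ge cx$.

Let $m$ be the largest integer with $f(m)\le ct$, for the constant $c$ of Lemma A.4. Then $t=m^{o(1)}$ and $x\le Cf^{\circ(k+1)}(m)\le Cf(\log m)$, so $x^C=o(\log m)$. Lemma A.4 gives $\mathcal E(m)\ge m^{-o(1)}$, and $m\to\infty$ as $x\to\infty$. ∎

### A.3 Upper Bound

In this subsection $f$ exceeds every power of $\log t$. Put $L(t)=f(t)^{1/20}$, and fix small constants $\epsilon$ and then $\eta$. Let $\nu(t)$ be the larger of the two learners' second-highest indices.

A cell *prevails* at time $s$ if it was sampled in at least $(1-\epsilon)s$ of the first $s$ rounds and is sampled in round $s+1$.

A time $t$ is a *chance* for a cell if round $t+1$ samples it and its value is at least $\nu(t)+2\eta$. The chance *succeeds* if each learner's noise in the next $k$ rounds sums to at least $-\eta k$, for all $k\le L(t)^3$. This has conditional probability at least $c$.

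**Lemma A.5 (Typical Behavior).** For large $t_0$, there is an event $G$ of probability at least $1-e^{-cL(t_0)}$ on which the following hold for all $t'\ge t\ge t_0$.

1. The noise of any $k$ consecutive pulls of an arm up to time $t$ sums to at most $L(t)\sqrt k$ in absolute value.
2. Every arm has $N_a(t)\ge cf(t)$. All means and indices are bounded, and one pull changes an index by $o(1)$.
3. If $t'=O(t)$, each learner's second-highest index rises by at most $o(1)$ from $t$ to $t'$.
4. If $[t,t']$ contains $L(t')^5$ chances for a cell, one of them succeeds.
5. After a successful chance at $t$, its cell is sampled in every round until it prevails at time $\lceil t/\epsilon\rceil$.

*Proof.* Item 1 follows from the Gaussian tail bound and a union bound, since $L(t)\ge\log^2t$. For Item 4, fix $t$ and a cell. Select chances greedily from $t$ onwards, each after the previous trial has ended. The first $\lceil L(t)\rceil$ all fail with probability at most $e^{-cL(t)}$. Summing over $t$ and the cells gives Item 4. Let $G$ be the event that Items 1 and 4 hold.

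Each learner pulls some arm at least $t/(2n)$ times in $(t/2,t]$. Just before the last of these pulls, that arm's index is at most $\max H+1$. So are all the other indices of that learner. By Item 1, $(\sqrt{f(t/2)}-L(t))/\sqrt{N_a}\le C$ for every arm, which gives Item 2.

It follows that an arm that is not pulled gains $o(1/t)$ in index per round. In each round, the $n-1$ unpulled arms of a learner start at or below its second-highest index. This gives Item 3.

For Item 5, let $k\le t/\epsilon$ and suppose the cell has been sampled for $k$ rounds. Each learner's noise sums to at least $-\eta k$, by success if $k\le L(t)^3$ and by Item 1 otherwise. Apply (F3) at the level of that learner's second-highest index at time $t$. The pulled arm exceeds this level by at least $\eta k/(t+k)$, and the other arms exceed it by at most $o(k/t)$. So the cell is sampled again. ∎

From now on the entries of $H$ are distinct.

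**Lemma A.6 (A First Prevailing Cell).** On $G$, some cell prevails at a time in $[t_0,Ct_0]$.

*Proof.* Let $Q=\lceil1/\eta\rceil$. Since $\nu$ is bounded, some $t=Q^rt_0$ with $r\le C/\eta$ has $\nu(Qt)\ge\nu(t)-\eta/2$. Write $\nu=\nu(t)$. By Item 3, throughout $[t,Qt]$ we have $\nu(\cdot)\le\nu+\eta$, and one fixed learner has second-highest index at least $\nu-\eta$.

Every arm that this learner pulls in the window has index at least $\nu-\eta-o(1)$ at time $Qt$. Its other arms have total count at most $t$. Sum the identity $S_a=N_aB_a-\sqrt{fN_a}$ over its arms and use Item 1. This shows that the average value sampled in the first $Qt$ rounds is at least $\nu-O(\eta)$.

If a chance in the window succeeds, Item 5 finishes the proof. Otherwise, by Item 4, only an $O(\eta)$ fraction of the first $Qt$ rounds have value above $\nu+3\eta$. The bound on the average then shows that only an $O(\eta)$ fraction have value below $\nu-\Delta/3$. These implied constants do not depend on $\eta$.

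At most one entry lies in $[\nu-\Delta/3,\nu+3\eta]$. For small $\eta$, its cell prevails just before its last visit in the window. ∎

On $G$, a time $s\ge t_0$ at which a cell prevails is $C\epsilon s$-settled, provided $\epsilon$ is small. Hypothesis (b) of Lemma A.1 also holds, because $L\sqrt k\le k^{2/3}+L^4$.

**Lemma A.7 (Ascent).** Let a non-peak cell $(i,j)$ prevail at a stopping time $s\ge t_0$. Let $p$ be row $i^*$ if $i\ne i^*$, and column $j^*$ otherwise. Let $\lambda\ge f(s^2)$ be known at time $s$. Suppose that $N_a(s)\le\lambda$ for $a=p$ and for every challenger with $A_a>0$.

Then on $G$, outside an event of probability $e^{-L(t_0)}$, a cell of higher value prevails at a stopping time $s'$ with $f(s')\le C\lambda$. At $s'$, all challengers of the new cell have $A_a=0$, and $N_p(s')\le C\lambda$ unless $p$ is a leader.

*Proof.* We first show that Lemma A.1 applies up to the first successful chance for a higher cell. Suppose its conclusions hold up to $t$. Then there is a calm time in $[\max\{s,t/2\},t]$, because $s$ is calm and at most $C(\epsilon s+f(t))$ later rounds miss $(i,j)$. Item 3 gives $\nu(t)\le\mu+\Delta/3$. Thus every visit to a higher cell is a chance. By Item 4 there are at most $n^2L(t)^5\le f(t)$ such visits, so hypothesis (a) persists.

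Let $C_1$ be a large constant, and let $W=\{t:C_1\lambda\le f(t)\le2C_1\lambda\}$. Suppose the first successful chance for a higher cell occurs at a time $t$ no later than the end of $W$. Take $s'=\lceil t/\epsilon\rceil$. The conclusions then follow from Item 5, the bound $\nu(t)\le\mu+\Delta/3$, and Lemma A.1 with $A_p\le C\lambda$. It remains to bound the probability that there is no such chance.

In that case the following hold on $W$.

- Since $t\ge s^2$, the leaders' indices are $\mu+O(t^{-1/5})$.
- Fact (F1) applies to every challenger. One that has $A_a=0$ and has not been pulled satisfies $N_a\le C\Lambda_a$, and every other has $N_a\le C\lambda$.
- Only $O(\lambda)$ rounds since $s$ miss $(i,j)$. So every stretch on which $f$ grows by $1/4$ contains a calm time.

Write $L$ for the value of $L(t)$ at the end of $W$. By Item 2, $N_p\ge cC_1\lambda$ on $W$. For large $C_1$, Lemma A.1 then shows that the latest pull of $p$ came after time $s^2$. So (F2) gives $\Lambda_p\le f(t)+CL$ on $W$.

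Call a calm time $t$ *ready* if $\Lambda_p\le f(t)+1$. By (F1), $p$ is not pulled while $f\le\Lambda_p-1/2$. Therefore every stretch on which $f$ grows by $CL$ contains a ready time. We can select, as stopping times, $c\lambda/L$ ready times in $W$ whose values of $f$ are at least $2$ apart.

At a ready time $t$, require the next $n$ noise terms of $p$ to be at least a large constant $b$. Require the next noise term of each challenger of the other learner to be at most $-b$. Impose this only on terms observed before $f$ reaches $f(t)+2$. The conditional probability is at least $c$.

Under these requirements, (F1) and the recurrence of calm times show that $p$ is pulled before $f$ reaches $f(t)+7/4+o(1)$. By (F3), it is then pulled in $n$ consecutive rounds. A challenger of the other learner has $\Lambda_a(t)\ge f(t)-1/2$ by calmness. If it is pulled, then $N_a\asymp f(t)$, and its low reading raises $\Lambda_a$ above $f(t)+3$. It is therefore pulled at most once in this stretch. So one of the $n$ rounds pairs $p$ with the other learner's leader. By unimodality, that cell has value above $\mu$.

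By Azuma's inequality, outside probability $e^{-c\lambda/L}\le e^{-L(t_0)}$, the requirements are met at least $c\lambda/L>L^5$ times. Item 4 then gives a successful chance. ∎

**Proof of Theorem 2.4.** Since $f(y)=y^{o(1)}$, the hypothesis implies that $f^{\circ(4n-1)}(t)$, and hence $f(t)$, exceeds every power of $\log t$.

Apply Lemma A.6, and then apply Lemma A.7 until the peak prevails. Values increase, so there are fewer than $n^2$ ascents. Split the non-peak cells that prevail into blocks. A block is either a single cell of row $i^*$, or a maximal run of cells outside that row. There are at most $2n-1$ blocks.

Suppose a block starts by time $v$. Its first ascent may use $\lambda=v$. Within a run, $p=i^*$ remains a challenger. So if one ascent uses $\lambda=f(u)$, then $s'\le u^C$, and the next ascent may use $\lambda=f(u^{C'})$. The block therefore ends by time $(f^{-1}(v))^C\le f^{-1}(f^{-1}(v))$.

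Given a large $t$, take $t_0=\lfloor cf^{\circ(4n-2)}(t)\rfloor$ with $c$ small. Then the peak prevails by time $t$, and $G$ holds, except with probability
$$Ce^{-cL(t_0)}\le C\exp\big(-c\,(f^{\circ(4n-1)}(t))^{1/20}\big)\le t^{-2}.$$
At the peak, hypothesis (a) of Lemma A.1 is vacuous. So with probability at least $1-t^{-2}$, at most $C(t+f(m))$ of the first $m$ rounds miss the peak. Integrating this tail bound gives $m\mathcal E(m)\le Cf(m)$. Item 2 of Lemma A.5 gives $m\mathcal E(m)\ge cf(m)$. ∎

**Proof of Corollary 2.5.** Items 1 and 2 follow from Theorem 2.2, since $f(f(m))$ is $O(\log\log m)$ and $o(\log m)$, respectively. Item 3 follows from Theorem 2.4, since $f^{\circ k}(t)=\exp((\log t)^{2^{-k}})$.

For Item 4, such an error rate and Theorem 2.2 would give $f(f(m))\ge c\log m$. Then $f$ exceeds every power of the logarithm. Item 2 of Lemma A.5, which does not need distinct entries, gives $\mathcal E(m)\ge cf(m)/m$, a contradiction. ∎
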